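# Errors in Historical Embeddings Need Not Compound: Depth-Independent Guarantees on Markov Trees and Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the cost of inexact historical embeddings in a graph neural network (GNN) can be independent of its depth. We study non-backtracking message passing on a tree with at most $D$ children per node. Labels form a Markov model with transition ratios at most $\kappa$ and are shown to the network at rate $\rho$. Suppose that each stored embedding determines, up to mean error $\epsilon$, the posterior of its node's label given the inputs it was computed from. If $\delta=e^{\kappa^3D\epsilon}-1\le\rho$, then the best readout of the histories has at most $1+\delta$ times the Bayes risk at label rate $\rho-\delta$. This holds at every depth, without Lipschitz or contraction assumptions, and the linear order in $\epsilon$ is optimal. For Gaussian features with affinely independent means and uniformly bounded errors, we obtain a similar result without label inputs.

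We then analyze training on sparse contextual block models with positive connection rates and affine feature log-odds. A weight-tied GNN with one fixed-size history per node is trained without propagating gradients across any edge. For every $L$, in the large-graph limit, $L+2$ epochs bring its error within $2\delta$ of the best $L$-hop classifier at label rate $\rho-\delta$. Its size, step size and number of mini-batches do not depend on $L$.

## 1 Introduction

The receptive field of a GNN grows exponentially with the number of layers, which makes deep models expensive to train on large graphs. *Historical embeddings* avoid this cost by reading the states of neighboring nodes from storage (Chen et al., 2018). GNNAutoScale (GAS) applies the idea to general message passing architectures, and matches full-batch accuracy in experiments with up to 64 layers (Fey et al., 2021).

Existing theory does not predict such behavior. For staleness $\epsilon^{(\ell)}$ in layer $\ell$ and Lipschitz constants $k_1,k_2$, Fey et al. bound the output error by
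$$\sum_{\ell=1}^{L-1}\epsilon^{(\ell)}\,\big(k_1k_2|\mathcal N(v)|\big)^{L-\ell}.\tag{1}$$
Later bounds have the same product form (Chai et al., 2022; Xue et al., 2024). When layers are expansive, these bounds require exponentially accurate histories. A second difficulty is that no gradient passes through a stored embedding. Expressiveness results show that good weights exist, but do not show that training finds them.

Here, we address both issues for node classification on Markov trees and sparse block models. We compare the *risk* of a history-based network with that of the best predictor that sees the entire $L$-hop neighborhood.

The amplification in (1) does occur in this setting. A Bayes-optimal network can fall to chance level after $O(\log(1/\epsilon))$ layers when its histories are perturbed by $\epsilon$ (Proposition 1). The outcome is different when each layer is fitted to the inexact inputs it actually receives. For non-backtracking networks with bounded transition ratios and label rate at least $\delta=O(\kappa^3D\epsilon)$, **the errors of all layers together cost no more than lowering the label rate by $\delta$**, up to a factor $1+\delta$ (Theorem 4). The proof repairs each error where it arises, using a small probability of seeing a nearby label.

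This turns local fitting into a global guarantee. We give a network for which GAS-style gradient descent, with histories overwritten in place while the weights change, maintains the required fit after its first epoch. On large block model graphs, one fixed model then competes with predictors of every depth, at the price of one epoch per hop (Theorem 7).

## 2 Node Classification via Historical Embeddings

**Background.** A *Markov tree* is a finite rooted tree with random labels $y_v\in[q]$, $q\ge2$. Each node has at most $D\ge1$ children. The root label has an arbitrary law. Given $y_v=y$, the children $u$ of $v$ draw their labels independently from laws $P_u(\cdot\mid y)$. We assume that
$$P_u(z\mid y)\le\kappa\,P_u(z\mid y')\qquad\text{for all }u,\ y,\ y',\ z.\tag{2}$$
This permits homophily, heterophily and long-range dependence. In particular, we do not restrict $D$ in terms of $\kappa$.

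Given the labels, each node independently receives a feature $x_v$, whose law may depend on $v$ and $y_v$. It also independently receives $o_v=y_v$ with probability $\rho$, and $o_v=\bot$ otherwise. In the first case, we say that its label is *shown*. Such labels are available in semi-supervised learning and are often used as inputs (Shi et al., 2021). All spaces are standard Borel.

**Historical Embeddings.** Each non-root node $v$ pulls the histories of its children and pushes one of its own:
$$s_v=\big(x_v,\ o_v,\ (\bar h_u)_{u\text{ child of }v}\big),\qquad \bar h_v\sim F_v(\cdot\mid s_v).\tag{3}$$
Here, $F_v$ is an arbitrary randomized map with its own independent randomness. Equation (3) describes the computation tree of a *non-backtracking* GNN, in which a message does not depend on what its recipient sent. The maps may differ from node to node, so histories may come from different training iterations, and may be noisy or quantized. In Section 3, the maps are fixed independently of the data on the tree. Section 5 treats weights learned on the same graph.

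We call $\bar h_v$ **$\epsilon$-faithful** if some decoder $g$ with values in $\mathbb R^q$ satisfies
$$\mathbb E\,\big\|\,\mathbb P(y_v=\cdot\mid s_v)-g(\bar h_v)\,\big\|_1\le\epsilon.\tag{4}$$
It is *uniformly* $\epsilon$-faithful if the norm is at most $\epsilon$ almost surely. This condition has three useful properties:

**(1) It is local.** It refers only to the inputs that $v$ read, however stale they were. Full-batch embeddings play no role.

**(2) It is trainable.** Suppose that a prediction head on $\bar h_v$ has cross-entropy within $e$ of the best predictor from $s_v$. Then (4) holds with $\epsilon=\sqrt{2e}$ by Pinsker's inequality.

**(3) It tolerates corruption.** Going upwards from the leaves, let each node compute its posterior given its corrupted inputs. Corrupt the result by any rule of the form (3) with mean displacement at most $\epsilon$. All histories of this *refitted* network are $\epsilon$-faithful.

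**Risks.** We predict the root label, which is always withheld, under an arbitrary nonnegative loss. Let $\mathcal R_{\rm hist}$ be the infimum risk over all, possibly randomized, readouts of the root's feature and its children's histories. Let $\mathcal R^*_L(\rho)$ be the Bayes risk given all features and shown labels within distance $L$ of the root. No $L$-layer GNN has smaller risk, whatever its width or weights.

## 3 Approximation Error and Depth

We first show that exponential amplification occurs on typical inputs of an optimal network. For labels in $\{\pm1\}$ with a uniform root and $P_u(z\mid y)=(1+\lambda yz)/2$, and for features $x_v\sim\mathcal N(y_v,1)$, this network is belief propagation:
$$H_v=x_v+\sum_{u\text{ child of }v}\operatorname{artanh}(\lambda m_u),\qquad m_v=\begin{cases}\tanh H_v,&o_v=\bot,\\ y_v,&\text{otherwise.}\end{cases}\tag{5}$$
The root predicts the sign of its $H$. All proofs are in the appendix.

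**Proposition 1.** *There are constants $D$, $\lambda\in(0,1/3]$ and $c$ such that the following holds for all $\rho\le1/2$ and all integers $K\ge2$. On the complete $D$-ary tree of depth $L\ge c\log K$, network (5) misclassifies the root with probability at most $0.16$. If every stored $m_v$ is rounded up to a multiple of $1/K$ and the layers are left unchanged, this probability is at least $0.49$.*

A depth-independent guarantee must therefore use the fact that layers adapt to their inputs. We use it to run the network backwards, generating plausible inputs from a stored embedding. For measures, $Q\le cP$ means that $Q(A)\le cP(A)$ for every event $A$.

**Lemma 2.** *Let $z\sim\pi$ be a label, $s$ an observation of $z$, and $h$ a randomized function of $s$ that is $\epsilon$-faithful. Let $r_{yz}\in[1/\kappa,\kappa]$ satisfy $r_{yz}\le\kappa r_{y'z}$ for all $y,y',z$. Define finite measures*
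$$P_y=\sum_z r_{yz}\,\pi_z\operatorname{Law}(s,h\mid z),$$
*with marginals $P^s_y$ and $P^h_y$. Then there is a single randomized map $\mathsf J$ from $h$ to $s$ such that*
$$\mathsf JP_y^h\le(1+\kappa^3\epsilon)\,P_y^s\qquad\text{for all }y.$$

In our application, $y$ is the label of the parent. Applying Lemma 2 on every edge would multiply exponentially many factors $1+\kappa^3\epsilon$. The next lemma removes these factors at each node.

**Lemma 3.** *Let $Q_y\le(1+\delta)P_y$ be probability measures, where $0<\delta\le\rho$. Suppose that we receive a sample from $Q_y$ and are independently shown $y$ with probability $\rho$. Without further knowledge of $y$, we can generate an exact sample from $P_y$, together with an independent observation that shows $y$ with probability $\rho-\delta$.*

Because the result is exact, no error is passed to the next layer. Each node pays for its children with its own label probability.

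**Theorem 4.** *Consider a Markov tree satisfying (2) and a network of the form (3). Suppose that all histories at distances $1,\dots,L$ from the root are $\epsilon$-faithful, with $\epsilon>0$. If $\delta=e^{\kappa^3D\epsilon}-1\le\rho$, then for every nonnegative loss*
$$\boxed{\ \mathcal R_{\rm hist}\le(1+\delta)\,\mathcal R_L^*(\rho-\delta).\ }$$

The value of $\delta$ does not depend on the depth, the number of classes, the features or the architecture. Since $\mathcal R_L^*$ is non-increasing, the histories are within a factor $1+\delta$ of *every* $L$-layer GNN that uses features only.

We can also compare at equal label rates. For the misclassification loss,
$$\int_\delta^1\big(\mathcal R_L^*(\rho-\delta)-\mathcal R_L^*(\rho)\big)\,d\rho\le\delta .$$
Hence $\mathcal R_{\rm hist}\le\mathcal R_L^*(\rho)+\delta+\sqrt\delta$ for all $\rho\in[\delta,1]$ outside a set of measure at most $\sqrt\delta$.

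As an example, take the refitted network that rounds its posteriors to multiples of $1/K$. Its histories are $(q/K)$-faithful. Thus $O(q\log(q\kappa D/\delta))$ bits per history suffice at every depth, although rounding destroys the unchanged network of Proposition 1.

The loss in label rate cannot be avoided, and its order in $\epsilon$ is correct.

**Proposition 5.** *There is a model with $q=2$, $D=400$ and $\kappa=3$ with the following property for every $\epsilon\in(0,1)$. At label rate $\rho=\epsilon$, some network with $\epsilon$-faithful histories has misclassification risk $\mathcal R_{\rm hist}=1/2$ at all depths. Yet for every $\rho'>0$, we have $\mathcal R^*_L(\rho')\le0.02$ on all sufficiently deep complete trees of depth $L$.*

So Theorem 4 would be false with any $\delta<\epsilon$. The information used for repair need not come from labels, however. Under a uniform error bound, as assumed in (1), it can come from the features.

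**Theorem 6.** *Consider a Markov tree satisfying (2) and a network of the form (3), with $\rho=0$ and $x_v\sim\mathcal N(\mu_{y_v},I)$. Suppose that each class mean has distance at least $\sigma\in(0,1]$ from the affine hull of the others. Suppose also that all histories at distances $1,\dots,L$ are uniformly $\epsilon$-faithful, with $\epsilon>0$ and*
$$\delta=16q^2\kappa^4D\epsilon^2/\sigma^2\le1 .$$
*Then $\mathcal R_{\rm hist}$ is at most the $L$-hop Bayes risk of the same model with means $\sqrt{1-\delta}\,\mu_y$.*

No label is observed in Theorem 6, so $y_v$ may also be a latent state of which the prediction target is a function.

## 4 Related Work

Historical embeddings were introduced for variance reduction by Chen et al. (2018) and extended to general architectures by Fey et al. (2021). LMC additionally stores backward messages and converges to stationary points (Shi et al., 2023). Chai et al. (2022) and Xue et al. (2024) bound the gradient error through products of Lipschitz constants. These analyses need no data model, but they do not bound the risk relative to an optimal predictor.

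Baranwal et al. (2023) identify locally Bayes-optimal architectures for sparse contextual block models, and Baranwal (2026) studies the value of depth on sparse graphs. Training a message passing step on the outputs of earlier steps goes back to stacked graphical models (Kou & Cohen, 2007) and inference machines (Ross et al., 2011). The closest learning guarantee we know is that of Karan et al. (2024), who show that layer-wise training recovers Bayesian approximate message passing in compressed sensing. Our network combines this training idea with non-backtracking messages (Chen et al., 2019) and lookup-table decoding (Kurkoski et al., 2008).

For belief propagation, Ihler et al. (2005) control message errors by contraction, and Hopkins & Li (2024) handle corrupted leaves at high signal strength. Closest to Theorem 4 is the work of Jain et al. (2019) on the symmetric two-class broadcast model. They show that bounded messages miss the reconstruction threshold by a gap that is polynomially small in the alphabet size. Theorem 4 uses shown labels and controls the risk itself, for any number of classes, inhomogeneous trees and arbitrary faithful messages.

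Our proofs compare statistical experiments in the sense of Blackwell (1953). Lemma 3 is a form of Doeblin's minorization, related to erasure decompositions in coding theory (Richardson & Urbanke, 2008). Averaging over a rate of revealed variables appears in Montanari (2008), and the Gaussian splitting behind Theorem 6 is standard. The new step is to combine these tools with Lemma 2, so that an average local error is repaired exactly.

## 5 Learning Near-Optimal Classifiers with Histories

We now show that training produces faithful histories.

**Data Model.** A *contextual block model* has $n$ nodes with independent labels of law $\pi>0$. Distinct nodes $u,v$ are joined independently with probability $M_{y_uy_v}/n$. The matrix $M$ is symmetric with entries in $[d/\kappa,d]$, where $d\ge1$. Features $x_v\in\mathbb R^p$ are drawn independently from class-dependent laws with finite second moments. We assume that the log-odds of $y_v$ given $x_v$ are affine in $x_v$, as for Gaussian classes with a common nonsingular covariance. Labels are shown independently at rate $\rho\in(0,1)$.

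As $n\to\infty$, neighborhoods converge to a tree in which a node of class $y$ has $\operatorname{Poisson}(M_{yz}\pi_z)$ children of class $z$. In this section, $\mathcal R_L^*$ denotes the Bayes misclassification probability given the first $L$ generations of that tree.

**Node-Level Histories.** To avoid backtracking with one history per node, each node draws a uniform tag $c(v)\in[T]$. Its history has $T$ slots, each holding a symbol from $\Sigma=[q]\sqcup\{0,\dots,K\}^q$. Slot $j$ is read by neighbors with tag $j$, and is computed without them:
$$\psi_{v,j}=\Big(1,\ x_v,\ \sum_{u\in\mathcal N(v):\,c(u)\ne j}\operatorname{onehot}(\bar h_{u,c(v)})\Big),\qquad p_{v,j}=\operatorname{softmax}(W\psi_{v,j}),\tag{6}$$
$$\bar h_{v,j}\leftarrow\begin{cases}\lfloor Kp_{v,j}+U\rfloor,&o_v=\bot,\\ y_v,&\text{otherwise.}\end{cases}\tag{7}$$
Here, $U$ is a fresh uniform vector in $[0,1)^q$. This is a sum-aggregation layer with a single weight matrix $W$.

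**Training.** Nodes are assigned at random to $B$ mini-batches, which are visited cyclically. Each visit evaluates (6), pushes (7), and takes one gradient step on the cross-entropy of $p_{v,1}$ at the labeled nodes of the batch. Weights are clipped to $[-w,w]$. An unlabeled node is classified by the largest entry of its stored vector $\bar h_{v,1}$. Algorithm 1 in the appendix lists the steps.

This differs from the original GAS in two ways: weights and storage are shared across depth, and in-batch neighbors are also read from the history. No gradient crosses an edge.

**Theorem 7.** *Fix a contextual block model as above and $0<\delta\le\rho$. Set*
$$T=\lceil4d/\delta\rceil,\qquad K=\lceil8q\kappa^3d/\delta\rceil .$$
*Choose a step size $0<\eta\le(1+\mathbb E\|x\|^2+d+d^2)^{-1}$ and a clipping level $w\ge w_0$, where $w_0$ depends only on the block model. There is a $B_0$ such that the following holds for every $B\ge B_0$ and **every** $L\ge1$. As $n\to\infty$, the fraction of unlabeled nodes misclassified after $L+2$ epochs converges in probability to a limit of at most*
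$$\mathcal R_L^*(\rho-\delta)+2\delta .$$

The same hyperparameters serve all depths, so training longer never invalidates the guarantee. The proof does not require a node's embedding to change little between visits. It uses only that one step replaces a $1/B$ fraction of the histories, so the current weights can track their *distribution*. The number of weights is $q(1+p+|\Sigma|)$, which is polynomial in $1/\delta$ for fixed $q$, but exponential in $q$.

## 6 Conclusion and Future Work

On Markov trees with bounded transition ratios, errors in locally fitted histories have a cost that does not grow with depth. On sparse block models, a history-based training loop attains this local fit and thereby competes with classifiers of any depth.

Our results are theoretical and have clear limits. They do not cover graphs with many short cycles, or backtracking architectures such as those in the experiments of Fey et al. (2021). Theorem 7 fixes $L$ before $n\to\infty$, so the required graph size depends on $L$. Removing these restrictions and obtaining a model size polynomial in $q$ remain open.

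# Appendix

## A Proofs

We say that an observation $s$ of a label *simulates* an observation $Z$ if one randomized map sends $\operatorname{Law}(s\mid y)$ to $\operatorname{Law}(Z\mid y)$ for every value $y$ of the label. Randomized maps are linear and preserve inequalities between measures.

### Proof of Proposition 1

Network (5) computes the exact posterior. It is therefore at least as accurate as the sign of the root feature, whose error is below $0.16$.

Let $c_0=\operatorname{sech}^2(7)$ and $\lambda=32/(c_0D)$, where $D$ is a sufficiently large constant. Write $f(m)=\operatorname{artanh}(\lambda m)$. On $[-1,1]$, we have $|f|\le2\lambda$ and $f'\ge\lambda$.

Given $y_v$, the terms $f(m_u)$ in (5) are independent. By sign symmetry, $\mathbb E[f(m_u)\mid y_u]$ is a multiple of $y_u$, so $|\mathbb E[f(m_u)\mid y_v]|\le2\lambda^2$. Their sum has conditional second moment at most $(2D\lambda^2)^2+4D\lambda^2$, which tends to zero with growing $D$. Thus, at every node,
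$$\mathbb P(|H_v|>6\mid y_v)\le0.01.\tag{8}$$

Let $\tilde H_v,\tilde m_v$ be the values in the rounded network. All operations are monotone, so $\tilde H_v\ge H_v$ and $\tilde m_v\ge m_v$. Put $b_0=c_1/K$ for a small constant $c_1>0$, and $b_{k+1}=8\min(b_k,1)$. We claim that every non-root node $u$ at height $k$ satisfies
$$\mathbb P\big(\tilde m_u-m_u\ge c_0\min(b_k,1)\ \big|\ y_u\big)\ge0.4.\tag{9}$$

At an unlabeled leaf, $m_u=\tanh x_u$ has bounded density on the event $|x_u|\le6$. The points of $[-1,1]$ that rounding increases by less than $c_0c_1/K$ have total length at most $2c_0c_1$. For small $c_1$, the probability in (9) is therefore at least $\frac12\cdot0.98$.

Now let $v$ have height $k+1$. Given $y_v$, the events (9) of its children are independent and each has probability at least $0.4$. For large $D$, at least $D/4$ of them occur with probability at least $0.99$. In that case,
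$$\tilde H_v-H_v\ge\tfrac D4\,\lambda c_0\min(b_k,1)=b_{k+1}.\tag{10}$$
If also $|H_v|\le6$ and $v$ is unlabeled, then $\tilde m_v-m_v\ge c_0\min(b_{k+1},1)$, because $\tanh'\ge c_0$ on $[-7,7]$. These events hold together with probability at least $\frac12\cdot0.98$, which proves (9).

For a suitable $c$ and $L\ge c\log K$, we have $b_L=8$. By (8) and (10), the root then predicts $+1$ with probability at least $0.98$ under either label. Its error is at least $0.49$. ∎

### Proof of Lemma 2

Let $P$ be the law of $(s,h)$ under $z\sim\pi$, and take expectations under $P$. Write $p(s)$ for the posterior of $z$ and $p'(h)=\mathbb E[p(s)\mid h]$. Jensen's inequality gives $\mathbb E\|p'-g\|_1\le\mathbb E\|p-g\|_1\le\epsilon$, so
$$\mathbb E\|p-p'\|_1\le2\epsilon .$$
With respect to $P$ and its marginal, the measures $P_y$ and $P_y^h$ have densities
$$\ell_y(s)=\sum_zr_{yz}\,p_z(s),\qquad \ell'_y(h)=\sum_zr_{yz}\,p'_z(h).$$
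The assumptions on $r$ imply
$$\ell_y,\ell_y'\ge1/\kappa,\qquad \ell'_y\le\kappa\,\ell'_{y'},\qquad|\ell_y-\ell_y'|\le\tfrac\kappa2\|p-p'\|_1.\tag{11}$$
For the last bound, note that the positive and negative parts of $p-p'$ each have mass $\|p-p'\|_1/2$.

Define $\mathsf J$ as follows. Given $h$, draw $s$ from $P(\cdot\mid h)$ and accept it with probability
$$a(s,h)=\min\Big\{1,\ \min_{y'}\frac{\ell_{y'}(s)}{\ell'_{y'}(h)}\Big\}.$$
On rejection, output a fresh sample from the marginal $P^s$.

Apply $\mathsf J$ to $P_y^h$. Accepted pairs have density $\ell'_y(h)\,a(s,h)\le\ell_y(s)$ with respect to $P$, so they contribute at most $P_y^s$. By (11), the rejected mass is
$$\mathbb E\big[\ell'_y(1-a)\big]=\mathbb E\Big[\max_{y'}\frac{\ell'_y}{\ell'_{y'}}\,(\ell'_{y'}-\ell_{y'})_+\Big]\le\frac{\kappa^2}2\,\mathbb E\|p-p'\|_1\le\kappa^2\epsilon .$$
Since $P^s\le\kappa P_y^s$, rejections contribute at most $\kappa^3\epsilon\,P_y^s$. ∎

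### Proof of Lemma 3

Since $(1-\rho)(1+\delta)\le1-\rho+\delta$, the measure
$$N_y=\frac{(1-\rho+\delta)P_y-(1-\rho)Q_y}{\delta}$$
is nonnegative. Its mass is one.

If the label is not shown, output $\bot$ and the given sample. If it is shown, then $y$ is known. In that case, with probability $\delta/\rho$ output $\bot$ and a sample from $N_y$, and otherwise output $y$ and a sample from $P_y$.

Outputs marked $\bot$ have measure $(1-\rho)Q_y+\delta N_y=(1-\rho+\delta)P_y$. Outputs marked $y$ have measure $(\rho-\delta)P_y$. This is the required product law. ∎

### Proof of Theorem 4

Let $Z_v$ consist of the features and shown labels, at rate $\rho-\delta$, of all nodes in the subtree of $v$ that lie within distance $L$ of the root. We prove by upward induction that $s_v$ simulates $Z_v$ for each non-root node within distance $L$. Denote the simulating map by $\mathsf S_v$.

If $v$ is a leaf or has distance $L$, keep $x_v$ and hide a shown label with probability $\delta/\rho$.

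Otherwise, consider a child $u$ of $v$. Let $\pi$ be the marginal law of $y_u$, and put $r_{yz}=P_u(z\mid y)/\pi_z$. Classes with $\pi_z=0$ have probability zero under every parent label by (2), and can be dropped. Since $\pi$ is a mixture of the laws $P_u(\cdot\mid y')$, condition (2) gives the hypotheses of Lemma 2, with $P_y=\operatorname{Law}(s_u,\bar h_u\mid y_v=y)$.

By the Markov property and linearity, $\mathsf S_u$ sends $\operatorname{Law}(s_u\mid y_v=y)$ to $\operatorname{Law}(Z_u\mid y_v=y)$. Hence
$$\mathsf S_u\mathsf J_u\operatorname{Law}(\bar h_u\mid y_v=y)\le(1+\kappa^3\epsilon)\operatorname{Law}(Z_u\mid y_v=y).$$
Apply these maps independently to all children. Their subtrees are independent given $y_v$, so the joint output has a law $Q_y$ with
$$Q_y\le(1+\kappa^3\epsilon)^D\operatorname{Law}\big((Z_u)_u\mid y_v=y\big)\le(1+\delta)\operatorname{Law}\big((Z_u)_u\mid y_v=y\big).\tag{12}$$
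Given $y_v$, this output, $o_v$ and $x_v$ are independent. Applying Lemma 3 to the first two and keeping $x_v$ produces exactly the law of $Z_v$. This completes the induction.

At the root, (12) still holds. Feed the generated data and the root feature to any predictor for label rate $\rho-\delta$. The loss is nonnegative, so the risk is at most $1+\delta$ times the risk of that predictor. Taking the infimum proves the theorem. ∎

### Proof of Proposition 5

Take uniform labels in $\{\pm1\}$, edge correlation $\lambda=1/2$, $D=400$ and no features. Let all histories be constant. The posterior given $s_v$ is a point mass with probability $\epsilon$ and is uniform otherwise. The uniform decoder therefore satisfies (4), and $\mathcal R_{\rm hist}=1/2$.

Let $y$ be the root label, and let $S_k$ be the sum of the labels at distance $k$, divided by $(D\lambda)^k$. This is a martingale with $S_0=y$. Its $k$-th increment has variance at most $(D\lambda^2)^{-k}=100^{-k}$.

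At label rate $\rho'$, let $X$ be the sum of the shown labels at distance $L$, divided by $\rho'(D\lambda)^L$. Then
$$\mathbb E[X\mid y]=y,\qquad\operatorname{Var}(X\mid y)\le\frac1{99}+\frac{100^{-L}}{\rho'} .$$
By Chebyshev's inequality, the sign of $X$ has error at most $0.02$ for large $L$. ∎

### Proof of Theorem 6

Let $\alpha=4q\kappa^2\epsilon/\sigma$. Then $\delta=D\alpha^2$ and $\alpha\sigma\le1$.

*Splitting a feature.* Append $D$ independent standard Gaussian vectors to $x_v$. Mix these $D+1$ vectors by an orthogonal matrix with first column $(\sqrt{1-\delta},\alpha,\dots,\alpha)$. Given $y_v=y$, this yields independent vectors
$$x'_v\sim\mathcal N(\sqrt{1-\delta}\,\mu_y,I),\qquad\xi_1,\dots,\xi_D\sim\mathcal N(\alpha\mu_y,I).$$
Assign one $\xi_i$ to each child.

For $z<q$, the assumption on the means gives a vector $a_z$ with $\|a_z\|\le1$ and $\langle a_z,\mu_y-\mu_q\rangle=\sigma\mathbf 1\{y=z\}$. Set
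$$\phi_z(\xi)=e^{\|a_z\|^2/2}\,\frac{\sin\langle a_z,\xi-\alpha\mu_q\rangle}{\sin(\alpha\sigma)} .$$
The Gaussian characteristic function gives $\mathbb E[\phi_z(\xi)\mid y]=\mathbf 1\{y=z\}$. Moreover, $|\phi_z|\le2/(\alpha\sigma)$, since $\sqrt e/\sin1<2$.

*Recovering the inputs of a child.* Choose $r_{yz}$ as in the proof of Theorem 4, and use the notation of Lemma 2. The density of $\operatorname{Law}(s\mid h,y_v=y)$ with respect to $P(\cdot\mid h)$ is $k_y=\ell_y/\ell'_y$. Uniform faithfulness gives $\|p-p'\|_1\le2\epsilon$ almost surely, so $|k_y-1|\le\kappa^2\epsilon$ by (11).

Given $(h,\xi)$, draw $s$ with density
$$k_q+\sum_{z<q}\phi_z(\xi)\,(k_z-k_q)$$
with respect to $P(\cdot\mid h)$. This function integrates to one, and it is at least
$$1-\kappa^2\epsilon-\frac{4(q-1)\kappa^2\epsilon}{\alpha\sigma}\ \ge\ 1-\frac{4q\kappa^2\epsilon}{\alpha\sigma}=0 .$$
Given $y_v=y$, the vector $\xi$ is independent of $h$, and the density averages to $k_y$. The sample therefore has exactly the law of the child's inputs given $y_v=y$.

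*Induction.* Given $y_v$, the samples for different children and $x'_v$ are independent. Starting from leaves and nodes at distance $L$, where we keep only $x'_v$, it follows that $s_v$ simulates all features of its subtree within distance $L$, with scaled means. This step also applies at the root, which proves the claim. ∎

### Proof of Theorem 7

Number the steps $t=0,1,\dots$, so that each epoch consists of $B$ steps.

**Step 1: Passing to the tree.** The labeled block model converges locally in probability to the Poisson tree of Section 5 (van der Hofstad, 2024, Chapter 3). That is, the node average of any bounded function of a fixed-radius labeled neighborhood converges in probability to its expectation on the tree.

The same holds for bounded measurable functions that also depend on features, shown labels, tags, batch indices and rounding variables. Indeed, these marks are independent across nodes given the labeled graph. Two random neighborhoods are disjoint with probability tending to one, so the conditional variance of the average tends to zero.

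Define deterministic weights $W_t$ by running the algorithm on the tree, with the empirical loss replaced by
$$\Phi_t(W)=\mathbb E\big[-\log\operatorname{softmax}(W\psi^t)_y\big].$$
Here, $y$ is the root label and $\psi^t$ is the root's input for slot 1 before step $t$. As Step 2 shows, the pair $(y,\psi^t)$ is independent of the root's batch index and of whether its label is shown.

We claim that the weights on the graph converge in probability to $W_t$ for each fixed $t$. Suppose that this holds through step $t$. Compare the actual run with the run that uses $W_0,\dots,W_t$ and the same marks. Call a node $\zeta$-good if two conditions hold throughout its $(t+1)$-hop neighborhood in the latter run:

- Each node satisfies $1+\|x\|+\deg\le1/\zeta$.
- Each coordinate rounded through step $t$ has distance at least $\zeta$ from the integers.

This is a local event. Its limiting probability tends to one as $\zeta\to0$, because the rounding variables are uniform. If the two weight sequences are sufficiently close in terms of $\zeta$, induction over the steps shows that a good node has the same inputs and histories in both runs.

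Per-node gradients are continuous in $W$ and bounded by $2(1+\|x\|+\deg)$, which has bounded second moment. The batch gradient therefore converges to $\nabla\Phi_t(W_t)$, proving the claim. The same comparison shows that the final error rate converges to its value on the tree.

**Step 2: The layer can represent the posterior.** Let $u$ be a child of $v$. Slot $c(v)$ of $u$ excludes $v$. By induction over time, it depends only on the subtree of $u$ and on the index $c(v)$.

The same induction shows that the law of a slot, given the label $z$ of its node, depends neither on the slot index nor on the node's tag: each slot retains each child with probability $1-1/T$. Write $\nu_t(\cdot\mid z)$ for this law before step $t$, averaged over the batch index.

Given $y_v=y$, the symbols read for any slot at step $t$ thus form a Poisson process on $\Sigma$. It is independent of $x_v$, $o_v$ and the batch of $v$, and has intensity $(1-1/T)\Lambda_y^t$, where
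$$\Lambda_y^t(h)=\sum_zM_{yz}\,\pi_z\,\nu_t(h\mid z).$$
Its total mass is $(1-1/T)d_y$, with $d_y=\sum_zM_{yz}\pi_z\le d$. If $N_h$ counts the occurrences of symbol $h$, Bayes' rule gives
$$\log\mathbb P(y\mid\psi^t)=\log\mathbb P(y\mid x)-(1-1/T)\,d_y+\sum_hN_h\log\frac{\Lambda_y^t(h)}{\Lambda_1^t(h)}+\text{const},$$
where the last term does not depend on $y$. Each ratio lies in $[1/\kappa,\kappa]$, and symbols of intensity zero can be given coefficient zero.

The posterior is therefore $\operatorname{softmax}(W_t^\circ\psi^t)$ for a matrix $W^\circ_t$ whose entries are bounded by some $w_0$ depending only on the block model. In particular,
$$e_t:=\Phi_t(W_t)-\Phi_t(W_t^\circ)$$
is the expected Kullback–Leibler divergence from the posterior to the prediction of the layer.

**Step 3: Gradient descent tracks the posterior.** The function $\Phi_t$ is convex, and its Hessian has norm at most $\mathbb E\|\psi^t\|^2\le1/\eta$. Let $\Delta$ be the Euclidean diameter of the clipping box. A projected gradient step minimizes the quadratic upper model of $\Phi_t$ over the box. By convexity, every $W$ in the box thus satisfies
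$$\Phi_t(W_{t+1})\le\Phi_t(W)+\frac{\|W-W_t\|^2}{2\eta}.$$

One step changes the histories of at most $d/B$ children in expectation. Changing one symbol changes the loss by at most $4w$. Hence $|\Phi_{t+1}-\Phi_t|\le4wd/B$ on the box. Taking $W=(1-\alpha)W_t+\alpha W_t^\circ$ with $\alpha=B^{-1/2}$ gives
$$e_{t+1}\le(1-\alpha)e_t+\frac{\alpha^2\Delta^2}{2\eta}+\frac{8wd}B .$$
Since $e_0\le\log q$ and $(1-\alpha)^B\le B^{-1/2}$,
$$e_t\le\frac{\log q+\Delta^2/(2\eta)+8wd}{\sqrt B}\qquad\text{for all }t\ge B .$$

Put $\epsilon=\delta/(4\kappa^3d)$. Choose $B_0$ such that this bound is at most $\epsilon^2/8$ for $B\ge B_0$. This choice does not involve $L$. By Pinsker's inequality, a symbol $\bar h$ pushed by an unlabeled node at a step $t\ge B$ satisfies
$$\mathbb E\big\|\mathbb P(y=\cdot\mid\psi^t)-\bar h/K\big\|_1\le\sqrt{2e_t}+q/K\le\epsilon.\tag{13}$$
Labeled nodes store their posterior exactly. All pushes after the first epoch are therefore $\epsilon$-faithful under the prior $\pi$, with a common decoder.

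**Step 4: Each epoch gains one hop.** Let $s^t$ consist of a node's feature, its observation $o_v$, and the multiset it reads for one slot at step $t$. Let $Z^k$ be its Poisson tree of depth $k$, with features and with labels shown at rate $\rho-\delta$. We claim that
$$s^t\text{ simulates }Z^k\qquad\text{whenever }t\ge(k+1)B .$$
For $k=0$, it suffices to hide some labels.

Assume the claim for $k$, and let $t\ge(k+2)B$. The history $h$ of a child was pushed at a step $\tau$ that is uniform on $\{t-B,\dots,t-1\}$ and independent of its label. In particular, $\tau\ge(k+1)B$. Regard $s=(\tau,s^\tau)$ as the input of the child. By (13), $h$ is $\epsilon$-faithful for $s$. By the induction hypothesis, a single map $\mathsf S$ simulates $Z^k$ from $s$.

Apply Lemma 2 with $r_{yz}=M_{yz}/d$, and let $\gamma=\kappa^3\epsilon$. Given the parent label $y$, the symbols read form a Poisson process of intensity $(1-1/T)\,d\,P_y^h$. Pass each symbol through $\mathsf S\mathsf J$ and retain it with probability $1/(1+\gamma)$. The result is a Poisson process with intensity
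$$\Lambda'_y\ \le\ \Lambda^*_y:=d\,\mathsf SP_y^s=\sum_zM_{yz}\,\pi_z\operatorname{Law}(Z^k\mid z).$$
The measure $\Lambda_y^*$ is the intensity of the child subtrees in $Z^{k+1}$. The missing mass is
$$d_y\Big(1-\frac{1-1/T}{1+\gamma}\Big)\le d\Big(\frac1T+\gamma\Big)\le\frac\delta2 .$$

A Poisson process of intensity $\Lambda_y^*$ is the union of independent processes of intensities $\Lambda'_y$ and $\Lambda_y^*-\Lambda'_y$. The second is empty with probability at least $e^{-\delta/2}$. Since $e^{\delta/2}\le1+\delta$, their laws satisfy
$$\operatorname{Poisson}(\Lambda'_y)\le(1+\delta)\operatorname{Poisson}(\Lambda^*_y).\tag{14}$$
Applying Lemma 3 and keeping the feature simulates $Z^{k+1}$. This proves the claim.

**Step 5: The final prediction.** After $L+2$ epochs, each node was last processed at a step $t\ge(L+1)B$. Apply (14) with $k=L-1$ and argue as at the root in Theorem 4. The Bayes error given $\psi^t$ is at most $(1+\delta)\mathcal R_L^*(\rho-\delta)$.

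Choosing the largest entry of an estimate of the posterior adds at most the expected $\ell_1$ error of that estimate. By (13), the error of the stored prediction is at most
$$(1+\delta)\,\mathcal R_L^*(\rho-\delta)+\epsilon\ \le\ \mathcal R_L^*(\rho-\delta)+2\delta .\qquad∎$$

## B Algorithm

**Algorithm 1: Mini-batch training with one history per node**

**Input:** a graph, features, shown labels, and parameters $T,K,B,\eta,w$.

1. Give each node an independent uniform tag in $[T]$ and batch index in $[B]$.
2. Set $W=0$ and initialize all history slots to one fixed symbol.
3. In each epoch, for $b=1,\dots,B$:
   - **Pull** the histories of all neighbors of batch $b$, and evaluate (6) for all its nodes and slots.
   - **Push** the symbols (7), after all reads of this step are complete.
   - Let $G$ be the average of $-\nabla_W\log(p_{v,1})_{y_v}$ over the labeled nodes of the batch, with the pulled symbols held fixed. Set $G=0$ if there are none.
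   - Replace $W$ by $W-\eta G$, clipped entrywise to $[-w,w]$.

**Output:** for each unlabeled node $v$, the first index of a largest entry of $\bar h_{v,1}$.
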